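# A Trichotomy for Subdifferentials of Sampled Subanalytic Robust Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a robust objective $\psi(x)=\max_{v\in V}f(x,v)$ through the average $\psi_N$ of the $k$ worst among $N$ random scenarios. The function $f$ is Lipschitz and globally subanalytic. The sampling density is bounded, globally subanalytic, and satisfies a lower volume bound. For $k\to\infty$ and $k=o(N)$, we determine exactly when the subdifferentials of $\psi_N$ converge to the gradient of $\psi$, outside a set of lower dimension. Locally only three thresholds occur: convergence holds always, or if and only if $k\gg\log N/\log\log N$, or if and only if $k\gg\log N$.

When the worst-case scenario is a unique, isolated maximizer that moves with $x$, and $k\sim c\log N$, we identify the limit at generic points as a level set of a Cramér rate function. Under a relative interior condition and a local minimality condition on fibres, $\psi_N$ has polynomially many local minimizers near points that need not be stationary for $\psi$. If moreover $f$ is a smooth function minus a jointly convex one, and the density is bounded below near the worst case, the limit for $k=o(\log N)$ is exactly the set in the optimality condition of Mashkoorzadeh and Movahedian.

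## 1 Introduction

An optimization problem with uncertain data usually has infinitely many scenarios, while a numerical method handles only finitely many. If the problem is nonconvex, the method will also return only a stationary point or a local minimizer. We ask what such points say about the robust problem

$$
\min\ \psi(x):=\max_{v\in V}f(x,v)\qquad\text{s.t. }x\in S,\tag{$RP_S$}
$$

where $V\subseteq\mathbb R^q$ is compact and $S\subseteq\mathbb R^n$ is closed.

Mashkoorzadeh and Movahedian [14] consider the case where $f=g-h$ is a difference of tangentially convex (DTC) functions of $x$. They approach $\psi$ through finite subsets of $V$ and express their optimality conditions by the set

$$
P(x):=\operatorname{co}\bigcup_{v\in V(x)}\big(\partial_T^xg(x,v)-\partial_T^xh(x,v)\big),\tag{1}
$$

where $V(x)$ is the set of worst-case scenarios.

Draw independent scenarios $v_1,v_2,\dots$, choose integers $1\le k=k_N\le N$ with $k/N\to0$, and put

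$$
\psi_N(x):=\max_{J\subseteq\{1,\dots,N\},\ |J|=k}\ \frac1k\sum_{i\in J}f(x,v_i).
$$

For $k=1$ this is the scenario method [5]. In general it is an empirical conditional value-at-risk [16]. Whenever the data are DTC, so is $\psi_N$, because

$$
k\psi_N=\max_{|J|=k}\Big(\sum_{i\in J}g(\cdot,v_i)+\sum_{i\notin J}h(\cdot,v_i)\Big)-\sum_{i=1}^Nh(\cdot,v_i).
$$

For $k=1$ this is the decomposition used in [14], following [8].

Convergence of $\psi_N$ to $\psi$ does not control local minimizers. Take $f(x,v)=av-|x-v|$, with $V=[-1,1]$ and $0<a<1$. Then $\psi(x)=ax$ on $(-1,1)$. For $k=1$, however, $\psi_N$ is a sawtooth whose local minimizers become dense in that interval. Averaging more scenarios removes the teeth, and we determine how many are needed.

We assume Lipschitz subanalytic data and a subanalytic sampling density, as specified in $(A_1)$ and $(A_2)$ below. The results are the following.

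1. **A complete list of thresholds (Theorem 1).** Up to a set of lower dimension, $\mathbb R^n$ splits into three open sets. Suppose $k\to\infty$. On these sets, the subdifferentials of $\psi_N$ converge to $\nabla\psi$ if and only if $k$ grows faster than $1$, $\log N/\log\log N$ and $\log N$, respectively. All three cases occur. No convexity of $V$, concavity in $v$, or uniqueness of the worst case is assumed.

2. **Constrained problems (Theorem 2).** If $S$ is subanalytic and $k\gg\log N$, cluster points of approximately stationary points are critical for $\psi$ on a fixed finite stratification of $S$.

3. **The critical window (Theorem 3 and Corollary 1).** Suppose that the worst case is a unique, isolated, moving maximizer. For $k\sim c\log N$ we compute the limit of the subdifferentials at generic points, and we give conditions under which there are polynomially many spurious local minimizers. If also $g$ is smooth, $h$ is jointly convex and the density is bounded below near the worst case, the limit for $k=o(\log N)$ equals (1). In that setting, (1) describes exactly the first-order information that survives in the scenario method.

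Consistency of optimal values in nonconvex scenario problems is studied in [2]. For smooth data, convergence of stationary points under discretization is classical [15]. For nonsmooth data, Bigi and Tomassini [3] show that limits satisfy a condition built from partial subdifferentials. The example above shows that a condition of this kind can hold at nonstationary points.

For sample averages, Tian and Royset give counterexamples to laws of large numbers for subdifferentials [18], as well as positive results in the Lipschitz seminorm [19]. Le [13] treats spectral risks at a fixed level. Wang, Díaz and Jiang [20] find empirical local minimizers that accumulate at population saddle points. To our knowledge, the thresholds and limit sets for $k/N\to0$ are new.

Several tools come from elsewhere. Theorem 2 combines our sampling estimate with a theorem of Schechtman [17]. The necessity part of Theorem 1 uses the second-moment method for planted alternatives (see [1]). The probabilistic scheme of Section 5.2 follows the Erdős–Rényi law [12] and its functional form [9]. We use no theorem of [14] and do not impose its semicontinuity assumption on directional derivatives, which excludes the moving kink in the example.

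Section 2 collects preliminaries, and Section 3 estimates the gradient of $\psi_N$. Section 4 proves the trichotomy. Section 5 treats optimality conditions and local minimizers.

## 2 Preliminaries

We write $\mathbb B_\delta(x)$ for a closed ball, and $\operatorname{co}$ and $\operatorname{ri}$ for convex hull and relative interior. The limiting normal cone is $N_L(x;S)$. The Clarke subdifferential $\partial_C$ of a Lipschitz function is the convex hull of the limits of its gradients, where any null set may be omitted. A function is tangentially convex if its directional derivative is finite and convex in the direction. That derivative is then the support function of the tangential subdifferential $\partial_T$. The letter $C$ denotes constants independent of $N$.

**Definition 1.** The set $D^+(\bar x)$ consists of all limits, along subsequences, of vectors $\xi_N\in\partial_C\psi_N(x_N)$ with $x_N\to\bar x$. The set $D^-(\bar x)$ consists of such limits along the full sequence.

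The equality $D^+(\bar x)=\{\nabla\psi(\bar x)\}$ has a direct meaning. For every linear perturbation of the objective, approximately stationary points of the sampled problems can cluster at $\bar x$ only if $\bar x$ is stationary.

Throughout, *subanalytic* means globally subanalytic, which includes semialgebraic. *Definable* refers to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. Both classes are closed under first-order definitions. We call a definable set *small* if its interior is empty. Equivalently, it is nowhere dense, or meager, or null, or of lower dimension. We use the following facts.

**(F1)** [10, 11] Boundaries of definable sets are small. A definable function is $C^2$ outside a small set. A definable function of one variable is continuous and monotone near $0+$. The members of a definable family of subsets of $\mathbb R$ have boundedly many components. A small subset of a product has small fibres outside a small set. A definable $C^1$ function on a definable manifold has finitely many critical values.

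**(F2)** [6, 7] A parametric integral of a bounded subanalytic function over a bounded subanalytic set is a finite sum of products of subanalytic functions and logarithms of positive subanalytic functions. In particular, it is definable. By Puiseux expansion, such a function of one variable either vanishes near $0+$ or is asymptotic to $Ct^a|\log t|^b$, with $C\ne0$, $a\in\mathbb Q$ and an integer $b\ge0$.

**(F3)** [10, Ch. 5], [21, Ch. 5] A subanalytic family of sets has polynomially many traces on a finite set, in terms of the cardinality of that set. If its members lie in a fixed bounded set, the $\varepsilon$-neighbourhoods of their boundaries have volume at most $C\varepsilon$ for $\varepsilon\le1$.

**(F4)** [17, Theorems 1.1 and 4.3], [4] Let $(x,p)\mapsto F_p(x)$ be definable, with each $F_p$ Lipschitz and $F_p\to F$ uniformly as $p\downarrow0$. Let $S$ be closed and definable. Then $S$ has a finite partition into definable $C^1$ manifolds $M$, on each of which $F$ is $C^1$, with two properties. At $x\in M$, the cone $N_L(x;S)$ is orthogonal to $T_xM$. Also, every limit of elements of $\partial_CF_p(x')$, as $(x',p)\to(x,0)$, projects onto $T_xM$ as the gradient of $F|_M$.

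The next lemma turns pointwise asymptotics into locally uniform ones.

**Lemma 1.** (a) *Given countably many definable sets, there is a residual set of points, each interior to all the given sets that contain it.*

(b) *Let $\Phi(y,t)$ be bounded and definable. Then $\Phi_0(y):=\lim_{t\downarrow0}\Phi(y,t)$ exists. For $\bar y$ outside a small set, $\Phi(y,t)\to\Phi_0(\bar y)$ as $(y,t)\to(\bar y,0+)$.*

*Proof.* For (a), remove the boundaries of the sets. In (b), the limit exists by monotonicity. Apply (a) to the sets

$$\{y:\ |\Phi(y,t)-\Phi_0(y)|\le1/i\ \text{ for all }0<t<1/j\},\qquad i,j\in\mathbb N,$$

and remove the discontinuities of $\Phi_0$. The set where the conclusion fails is then meager. It is also definable, hence small. ∎

## 3 Sampled Max Function

From now on we make two assumptions.

- $(A_1)$ The set $V$ is compact and subanalytic, and $f:\mathbb R^n\times V\to\mathbb R$ is subanalytic and $L$-Lipschitz.
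- $(A_2)$ The scenarios have a common law $\mu$ with a bounded subanalytic density $\rho$ that vanishes outside $V$. There is $\kappa>0$ such that $\mu(\mathbb B_t(v))\ge\kappa t^q$ for all $v\in V$ and $0<t\le1$.

For example, $(A_2)$ holds for the uniform law on a finite union of semialgebraic convex bodies. We extend $f$ to $\mathbb R^n\times\mathbb R^q$ by McShane's formula, which preserves subanalyticity and the Lipschitz constant. The same extension covers data given only on a compact subanalytic set of decisions.

Put $u(x,v):=\psi(x)-f(x,v)$, so that $u\ge0$ for $v\in V$. Define $Z(x,v):=-\nabla_xu(x,v)$ where this gradient exists, and $Z(x,v):=0$ elsewhere. Then $Z$ is subanalytic, $\|Z\|\le2L$, and $Z(x,v)=0$ for $v\in V(x)$.

To break ties, attach to each $v_i$ an independent uniform variable $\tau_i\in[0,1]$, and let $\tilde\mu$ be the law of $(v_i,\tau_i)$. At a given $x$, order the pairs $(v,\tau)\in V\times[0,1]$ lexicographically by $(u(x,v),\tau)$. The *initial segments*

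$$\{u(x,v)<s\}\cup\{u(x,v)=s,\ \tau\le b\}$$

are nested. For $0<p\le1$, let $T(x,p)$ be the one of measure $p$ with the least $s$, taking $b=1$ if $\{u=s\}$ is null. Define

$$
\psi^p(x):=\frac1p\int_{T(x,p)}f(x,v)\,d\tilde\mu,\qquad 
\bar Z(x,p):=\frac1p\int_{T(x,p)}Z(x,v)\,d\tilde\mu .
$$

Both are definable by (F2). Finally, let $Z_N(x)$ be the average of $Z(x,v_i)$ over the first $k$ of the $N$ sample points in the order at $x$.

**Lemma 2.** (a) *One has $u\le Cp^{1/q}$ on $T(x,p)$. Hence $0\le\psi-\psi^p\le Cp^{1/q}$.*

(b) *The functions $\psi_N$ and $\psi^p$ are $L$-Lipschitz. Almost everywhere, $\nabla(\psi_N-\psi)=Z_N$ and $\nabla(\psi^p-\psi)=\bar Z(\cdot,p)$.*

(c) *For $\bar x$ outside a small set, $\bar Z(x,p)\to0$ as $(x,p)\to(\bar x,0+)$.*

*Proof.* For $p\le\kappa$, the ball of radius $(p/\kappa)^{1/q}$ about a point of $V(x)$ has measure at least $p$. For larger $p$, use $u\le L\operatorname{diam}V$. This proves (a).

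The function $\psi^p$ is the maximum of the averages of $f(\cdot,v)$ over sets of measure $p$. The function $\psi_N$ is also a maximum of averages. A maximum and an active function have the same gradient wherever both are differentiable. Rademacher's and Fubini's theorems now give (b).

By (a) and (b), $\bar Z(\cdot,p)\to0$ in the sense of distributions. Its pointwise limit therefore vanishes almost everywhere, and Lemma 1(b) gives (c). ∎

Let $\mathcal A$ be the subanalytic family of all sets

$$T\cap\{\langle Z(x,\cdot),e\rangle>b\}\quad\text{and}\quad T\cap\{\|Z(x,\cdot)\|\ge\eta\},$$

where $x,e\in\mathbb R^n$, $b,\eta\in\mathbb R$, and $T$ is an initial segment at $x$. Write $\#A$ for the number of the first $N$ sample points that lie in $A$.

**Lemma 3.** *There is a constant $C$ such that, almost surely, for all large $N$ and all $A\in\mathcal A$, with $\lambda:=N\tilde\mu(A)$,*

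$$
|\#A-\lambda|\le C\big(\sqrt{\lambda\log N}+\log N\big),\tag{2}
$$

$$
\#A\,\log\frac{\#A}{\mathrm e\,(\lambda+1/N)}\le C\log N.\tag{3}
$$

*Proof.* Take a cubic grid whose side is a small multiple of $N^{-2}$. Let $A^+$ be the union of the cubes meeting $A$, and $A^-$ the union of those contained in $A$. By (F3), $\tilde\mu(A^+\setminus A^-)\le N^{-2}$.

The conditions that a cube meets $A$, or lies in $A$, are subanalytic in its centre, its side and the parameters of $A$. By (F3) again, only polynomially many pairs $(A^-,A^+)$ occur.

Apply Bernstein's inequality to these sets to obtain (2). For (3), use

$$\mathbb P(\#A^+\ge j)\le\big(\mathrm eN\tilde\mu(A^+)/j\big)^j,\qquad1\le j\le N.$$

For large $C$, a union bound makes the total failure probability $O(N^{-2})$. The Borel–Cantelli lemma finishes the proof. ∎

By (2), for a suitable constant $C_1$ and all large $N$,

$$
\text{the first $k$ sample points at $x$ lie in }T(x,p_N),\qquad p_N:=C_1(k+\log N)/N,\tag{4}
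$$

simultaneously for all $x$. We also obtain a uniform gradient estimate.

**Proposition 1.** *Almost surely, for all large $N$,*

$$\sup_x\|Z_N(x)-\bar Z(x,k/N)\|\le C\sqrt{\log N/k}.$$

*The same bound holds for the Lipschitz constant of $\psi_N-\psi^{k/N}$.*

*Proof.* The claim is trivial if $k<\log N$. Otherwise put $T:=T(x,k/N)$. Initial segments are nested, so $kZ_N(x)$ differs from the sum of $Z(x,v_i)$ over the sample points in $T$ by at most $2L|\#T-k|$. For a unit vector $e$,

$$\langle Z,e\rangle=-2L+\int_{-2L}^{2L}\mathbf 1_{\{\langle Z,e\rangle>b\}}\,db .$$

Applying (2) to $T$ and under this integral gives $\|kZ_N(x)-k\bar Z(x,k/N)\|\le C\sqrt{k\log N}$. The last assertion follows from Lemma 2(b). ∎

## 4 Consistency Thresholds

The threshold depends on the proportion of nearly worst scenarios whose gradient differs from that of $\psi$:

$$
\phi_\eta(x,p):=\frac1p\,\tilde\mu\big(T(x,p)\cap\{\|Z(x,\cdot)\|\ge\eta\}\big).
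$$

**Definition 2.** Suppose that $\psi$ is $C^1$ near $\bar x$ and that the conclusion of Lemma 2(c) holds at $\bar x$. Each inequality below is required for all $(x,p)$ sufficiently near $(\bar x,0+)$. The point $\bar x$ is of

- *type 1* if for every $\eta>0$ there is $\delta>0$ with $\phi_\eta\le p^\delta$;
- *type 2* if $\phi_\eta\le|\log p|^{-1/2}$ for every $\eta>0$, and $\phi_\eta\ge|\log p|^{-1/\delta}$ for some $\eta,\delta>0$;
- *type 3* if $\phi_\eta\ge\delta$ for some $\eta,\delta>0$.

Let $X_j$ be the interior of the set of points of type $j$.

**Lemma 4.** *The sets $X_1,X_2,X_3$ are definable and disjoint, and the complement of their union is small.*

*Proof.* Definability follows from (F2), and disjointness is clear. Fix $x$ and $\eta$. If $\mu(V(x))>0$, then $\phi_\eta(x,p)=0$ for small $p$.

Otherwise $p(t):=\mu\{u(x,\cdot)\le t\}$ is positive and tends to $0$ as $t\downarrow0$. By (F1) and (F2), it is continuous and strictly increasing near $0$, and $\log p(t)/\log t$ has a positive finite limit. Moreover, $\phi_\eta(x,p(t))\le1$ is a quotient of two functions as in (F2). Thus it either vanishes near $0$ or is asymptotic to $Ct^a|\log t|^b$, where

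$$a>0,\qquad\text{or}\quad a=0,\ b\le-1,\qquad\text{or}\quad a=b=0.$$

Consequently, at each fixed $x$, the inequalities of one of the three types hold for small $p$.

Since $\phi_\eta$ is monotone in $\eta$, countably many values of $\eta$, of $\delta$ and of the upper bound on $p$ suffice. By Lemma 1(a), the inequalities are locally uniform in $x$ at every point of a residual set. Hence the definable set of points with no type is small. The boundaries of the three type sets are small as well. ∎

Put

$$\ell_1(N):=1,\qquad\ell_2(N):=\frac{\log N}{\log\log N},\qquad\ell_3(N):=\log N.$$

We can now state the main result.

**Theorem 1.** *Assume $(A_1)$ and $(A_2)$, and let $k_N\to\infty$ and $k_N/N\to0$. Let $j\in\{1,2,3\}$.*

(i) *If $k_N/\ell_j(N)\to\infty$, then almost surely $D^+(x)=\{\nabla\psi(x)\}$ for every $x\in X_j$.*

(ii) *Otherwise, almost surely $D^+(x)\ne\{\nabla\psi(x)\}$ for every $x\in X_j$.*

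*Proof of (i).* Work on the event of Lemma 3 and fix $\bar x\in X_j$. By Lemma 2(b), it suffices to show that $Z_N(x)\to0$ as $N\to\infty$ and $x\to\bar x$. Proposition 1 gives this for $j=3$, and for every $j$ along the indices with $k\ge\log^2N$.

Suppose then that $j\le2$ and $k<\log^2N$. Fix $\eta>0$ and put $A:=T(x,p_N)\cap\{\|Z(x,\cdot)\|\ge\eta\}$. By (4),

$$\|Z_N(x)\|\le\eta+2L\,\#A/k.$$

Here $\lambda=N\tilde\mu(A)=C_1(k+\log N)\phi_\eta(x,p_N)$.

If $j=1$, then $\lambda+1/N$ is at most a fixed negative power of $N$. Thus (3) gives $\#A=O(1)=o(k)$.

If $j=2$, then eventually $\log N\le k\log\log N$, and hence $\lambda+1/N\le k(\log N)^{-1/3}$. If $\#A\ge\varepsilon k$ for a fixed $\varepsilon>0$, then (3) gives

$$\varepsilon k\log\big(\varepsilon\mathrm e^{-1}(\log N)^{1/3}\big)\le C\log N.$$

This is impossible for large $N$, so again $\#A=o(k)$.

Both estimates are uniform for $x$ near $\bar x$. Since $\eta$ is arbitrary, (i) follows.

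*Proof of (ii).* Here $j\in\{2,3\}$, and we restrict $N$ to a subsequence on which $k\le K\ell_j(N)$ for some constant $K$. We plant misleading scenarios at a random decision and show that this hardly changes the law of the sample.

Every point of $X_j$ has an open ball $U_0\subseteq X_j$ around it on which the lower bound in Definition 2 holds, with fixed $\eta,\delta$ and all small $p$. Put $p:=k/(4N)$. Then $\phi_\eta(x,p)\ge\phi_N$ on $U_0$, where $\phi_N:=\delta$ for $j=3$ and $\phi_N:=(\log4N)^{-1/\delta}$ for $j=2$. In both cases

$$k\log(1+8n/\phi_N)=O(\log N).$$

Choose $\varepsilon\in(0,1/4)$ so small that $m:=\lceil\varepsilon k\rceil$ satisfies

$$
(1+8n/\phi_N)^m\le N^{1/(2q)}\tag{5}
$$

for large $N$. Put $\eta':=\eta/\sqrt n$. For each $x\in U_0$, choose definably a signed coordinate vector $e(x)$ such that

$$A(x):=T(x,p)\cap\{\langle Z(x,\cdot),e(x)\rangle\ge\eta'\}$$

has measure at least $\alpha:=p\phi_N/(2n)$. Fix an open ball $U\subseteq U_0$.

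*Step 1: a scenario belongs to few of the sets $A(x)$.* Fix $(v,\tau)$ and a signed coordinate vector $e$. On a line parallel to $e$, consider the set where $0\le u(\cdot,v)\le Cp^{1/q}$ and $\langle Z(\cdot,v),e\rangle\ge\eta'$. By (F1), it has boundedly many components. On each of them $u$ decreases at rate at least $\eta'$, so each has length at most $Cp^{1/q}/\eta'$. By Lemma 2(a) and Fubini's theorem, a uniform random point $x\in U$ satisfies

$$
\sup_{(v,\tau)}\mathbb P\big((v,\tau)\in A(x)\big)\le C_Up^{1/q}.\tag{6}
$$

*Step 2: the planted sample.* Choose $x$ uniformly in $U$. Independently, choose a uniform $m$-element set $J\subseteq\{1,\dots,N\}$. Draw the sample points independently, from $\tilde\mu$ conditioned on $A(x)$ for $i\in J$, and from $\tilde\mu$ for $i\notin J$. Let $\mathcal L$ be the density of the resulting sample with respect to $\tilde\mu^N$.

For an independent copy $(x',J')$ of $(x,J)$, integration over the sample gives

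$$
\int\mathcal L^2d\tilde\mu^N=\mathbb E\,\beta^{|J\cap J'|},\qquad
\beta:=\frac{\tilde\mu(A(x)\cap A(x'))}{\tilde\mu(A(x))\,\tilde\mu(A(x'))}.
$$

Any $i$ given indices lie in $J'$ with probability at most $(m/N)^i$. Expanding $(1+\beta)^{|J\cap J'|}$ therefore bounds the last expectation by $\mathbb E(1+\beta m/N)^m$.

We have $0\le\alpha\beta\le1$, and (6) gives $\mathbb E(\alpha\beta)\le C_Up^{1/q}$. Also $m/(\alpha N)\le8n/\phi_N$. Convexity in $\beta$ and (5) yield

$$
\int\mathcal L^2d\tilde\mu^N\le1+\mathbb E(\alpha\beta)\Big(1+\frac m{\alpha N}\Big)^m\le1+C_Up^{1/q}N^{1/(2q)}\longrightarrow1,
$$

because $p=O(\log N/N)$. Thus the total variation distance between the planted and the original sample tends to $0$.

*Step 3: the planted gradient is biased.* The number of unplanted points in $T(x,p)$ has mean at most $k/4$. With probability tending to one, it is at most $k-m$. In that case the first $k$ points at $x$ are the $m$ planted points and the first $k-m$ unplanted ones.

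Put $p':=(k-m)/(N-m)$. The number of unplanted points in $T(x,p')$ has mean $k-m$ and variance $O(k)$. The sum of their values of $Z$ has mean $(k-m)\bar Z(x,p')=o(k)$ and variance $O(k)$. By Chebyshev's inequality, the first $k-m$ unplanted points contribute $o(k)$ in probability to $kZ_N(x)$. The planted points contribute at least $\varepsilon k\eta'$ in the direction $e(x)$.

Hence $\|Z_N(x)\|\ge\varepsilon\eta'/2$ with probability tending to one. The joint law of $x$ and the planted sample is absolutely continuous with respect to $dx\otimes\tilde\mu^N$. So the event

$$
\operatorname*{ess\,sup}_U\|\nabla\psi_N-\nabla\psi\|\ge\varepsilon\eta'/2\tag{7}
$$

has probability tending to one under the planted law. By Step 2, the same holds under the original law. In particular, (7) almost surely holds infinitely often.

The constant in (7) does not depend on $U$. Apply the conclusion to all rational balls $U\subseteq U_0$, and cover $X_j$ by countably many balls $U_0$. Shrinking $U$ to any given point proves (ii). ∎

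Type 3 will appear in Example 3. The next example exhibits the other two types.

**Example 1.** If $f$ is $C^1$, then $Z$ is continuous wherever $\psi$ is $C^1$, and it vanishes at worst-case scenarios. Thus $X_1$ is dense.

Now let $\mu$ be uniform on $V=[-1,1]^2$, write $v=(v',v'')$, and take

$$f(x,v)=-\min\{|x-v'|,\ |v'v''|\}.$$

This is a difference of convex functions of $x$, and $\psi=0$. Locally uniformly for $x\in(0,1)$, the set $\{u\le t\}$ has measure of order $t|\log t|$. Its part where $Z\ne0$ has measure of order $t$, and there $|Z|=1$. Hence $\phi_\eta$ is of order $1/|\log p|$ for $0<\eta\le1$. At all but finitely many points of $(0,1)$, the threshold is $\log N/\log\log N$.

## 5 Optimality Conditions for Sampled Robust Problems

We first consider constrained problems above the largest threshold, and then examine that threshold in detail.

### 5.1 Problems with a set constraint

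The next result also covers the small set omitted from Theorem 1.

**Theorem 2.** *Assume $(A_1)$ and $(A_2)$, and let $S$ be closed and subanalytic. There is a nonrandom finite partition of $S$ into definable $C^1$ manifolds, on each of which $\psi$ is $C^1$, with the following property. Suppose that $k_N/\log N\to\infty$ and $k_N/N\to0$. Then, almost surely, whenever $x_N\in S$ and*

$$\operatorname{dist}\big(0,\ \partial_C\psi_N(x_N)+N_L(x_N;S)\big)\to0,$$

*every cluster point of $(x_N)$ is critical for the restriction of $\psi$ to the manifold containing it. At these critical points $\psi$ takes only finitely many values.*

*Proof.* Take the partition given by (F4) for the family $\psi^p$. By Proposition 1,

$$\partial_C\psi_N(x_N)\subseteq\partial_C\psi^{k/N}(x_N)+\mathbb B_{o(1)}(0).$$

The subgradients are bounded and $N_L$ has closed graph. So at a cluster point $\bar x$, some limit $\xi$ of subgradients of $\psi^{k/N}$ satisfies $-\xi\in N_L(\bar x;S)$. By (F4), the gradient of $\psi$ along the manifold vanishes at $\bar x$. The last assertion follows from (F1). ∎

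Criticality on a manifold cannot be replaced here by Clarke stationarity.

**Example 2.** Let $\mu$ be uniform on $[-1,1]$ and $f(x,v)=ax-\min\{|v|,|v-x|\}$, with $0<a<1/2$. Then $\psi(x)=ax$. Let $\theta_N$ be the proportion of positive points among the $k$ scenarios nearest to $0$. One has

$$\psi_N'(0;1)=a+\theta_N,\qquad\psi_N'(0;-1)=-a+1-\theta_N.$$

If $k\gg\log N$, then $\theta_N\to1/2$ almost surely by Hoeffding's inequality. Thus $0$ is eventually a local minimizer of $\psi_N$.

### 5.2 Problems with an isolated worst-case scenario

In this subsection $k_N/\log N\to c\in[0,\infty)$. Bounded $k_N$ is allowed. We put $t_N:=(k_N/N)^{1/q}$ and add one assumption.

- $(A_3)$ On an open subanalytic set $W$, there are $v(x)\in V$ and $\sigma(x)>0$ such that
$$u(x,v)\ge\sigma(x)\|v-v(x)\|\quad\text{for all }v\in V,$$
and $v(\cdot)$ is not constant on any nonempty open set.

Thus the worst case is unique and is an isolated maximizer in the sense used for minimizers in [14]. We first describe the data near it.

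**Lemma 5.** *There is an open dense definable set $W_0\subseteq W$ such that every $\bar x\in W_0$ has the following properties.*

(a) *Near $\bar x$, the functions $\psi$ and $v$ are $C^2$, the derivative $Dv$ has constant rank $r\ge1$, and $\sigma$ can be taken constant. Put $B:=Dv(\bar x)$ and $Y:=(\ker B)^\perp$.*

(b) *There are a positively homogeneous $L$-Lipschitz function $\gamma$ and an open cone $\Omega\subseteq\mathbb R^q\setminus\{0\}$ of full measure, on which $\gamma$ is $C^2$, such that as $(x,t)\to(\bar x,0+)$,*

$$t^{-1}u(x,v(x)+tw)\to\gamma(w),$$

$$\rho(v(x)+tw)\to\rho_0(w),\qquad Z(x,v(x)+tw)\to\zeta(w):=B^{\top}\nabla\gamma(w).$$

*The first limit is locally uniform on $\mathbb R^q$. The others are locally uniform on $\Omega$, where $\rho_0$ is continuous.*

(c) *The measure $\mathfrak m:=\rho_0\,dw$ is nonzero and homogeneous of degree $q$, and $\gamma(w)\ge\sigma\|w\|$ on its support. The law $\nu$ of $\zeta$ under the normalized restriction of $\mathfrak m$ to $\{\gamma\le s\}$ does not depend on $s>0$. It has mean zero, and its support spans $Y$.*

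*Proof.* Part (a) follows from (F1), since $\sigma$ can be chosen definable.

Apply Lemma 1(b), in the variables $(x,w)$, to the three expressions in (b), dividing the first by $1+\|w\|$. For $\bar x$ outside a small set, they converge jointly in $(x,w,t)$ at all $w$ outside a small set. The set of good $w$ is a cone, as one sees by rescaling $t$. Removing a further small cone gives $\Omega$. The first expression is $L$-Lipschitz in $w$, so it converges locally uniformly everywhere.

Let $Z_0$ denote the third limit, and put $\bar v:=v(\bar x)$. Since $v(\bar x+ty)=\bar v+tBy+o(t)$,

$$
t^{-1}u(\bar x+ty,\bar v+tw)\to\gamma(w-By)\tag{8}
$$

locally uniformly in $(y,w)$. The $y$-gradients of the left side converge boundedly and almost everywhere to $-Z_0(w-By)$. Comparing distributional derivatives gives $Z_0=B^\top\nabla\gamma$. The same change of centre gives $\rho_0(w)=\rho_0(w-By)$ almost everywhere. Thus $\mathfrak m$ is invariant under translations in the range of $B$.

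The functions $\rho_0$ and $\zeta$ are homogeneous of degree zero. Assumption $(A_2)$ gives $\mathfrak m\ne0$, and $(A_3)$ gives $\gamma\ge\sigma\|\cdot\|$ on its support. So $\nu$ is well defined and independent of $s$.

By invariance, $\int(s-\gamma(w-By))_+\,d\mathfrak m$ does not depend on $y$. Differentiating at $y=0$ shows that $\nu$ has mean zero.

Clearly $\nu$ is carried by $Y$. Suppose that $\langle\zeta,y\rangle=0$ holds $\mathfrak m$-almost everywhere for some nonzero $y\in Y$. Invariance and Fubini's theorem give $\gamma(w+iBy)=\gamma(w)$ for all $i\in\mathbb N$ and $\mathfrak m$-almost all $w$. This contradicts $\gamma(w+iBy)\ge\sigma\|w+iBy\|$. ∎

Thus $\nu$ is the limiting law of $\nabla_xf-\nabla\psi$ over nearly worst scenarios. Define

$$\Lambda(\theta):=\log\int\mathrm e^{\langle\theta,z\rangle}d\nu(z),\qquad I(z):=\sup_\theta\{\langle\theta,z\rangle-\Lambda(\theta)\},$$

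$$
K_c(\bar x):=\nabla\psi(\bar x)+\{z\in\operatorname{co}\operatorname{supp}\nu:\ c\,I(z)\le r/q\},
$$

with $0\cdot\infty=0$. This set is compact and convex. Since $I(0)=0$, its relative interior corresponds to the points $z\in\operatorname{ri}\operatorname{co}\operatorname{supp}\nu$ with $cI(z)<r/q$.

We need two auxiliary lemmas. The first bounds the possible limits.

**Lemma 6.** *If $c>0$, then almost surely $D^+(x)\subseteq K_c(x)$ for all $x\in W_0$.*

*Proof.* For $x\in W_0$ and $F\in C_c(\mathbb R^q)$, put

$$\lambda_{N,x}:=\frac1{k_N}\sum_{i\le N}\delta_{(v_i-v(x))/t_N},\qquad\mathcal J_x(F):=\int(\mathrm e^F-1)\,d\mathfrak m_x,$$

where $\mathfrak m_x$ is the measure of Lemma 5 at $x$. By that lemma,

$$
t^{-q}\int\big(\mathrm e^{F((v-v(x))/t)}-1\big)\,d\mu(v)\to\mathcal J_{\bar x}(F)\quad\text{as }(x,t)\to(\bar x,0+).\tag{9}
$$

In particular, $\mathcal J_x(F)$ is continuous in $x$. We first show that almost surely, for all $\bar x\in W_0$,

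$$
\limsup_{N\to\infty,\ x\to\bar x}\int F\,d\lambda_{N,x}\le\frac r{qc}+\mathcal J_{\bar x}(F).\tag{10}
$$

Fix $\bar x$ and $\varepsilon>0$, and let $F_\varepsilon(w):=\max_{\mathbb B_\varepsilon(w)}F$. Put $N_j:=\lceil\mathrm e^{\sqrt j}\rceil$, and write $k$ and $t$ for the values at $N_j$. On the block $N_j\le N\le N_{j+1}$, the ratios $N/N_j$, $k_N/k$ and $t_N/t$ tend uniformly to $1$.

For a small neighbourhood $U$ of $\bar x$, the set $v(U)$ has an $\varepsilon t/2$-net of cardinality $O(t^{-r})=N_j^{r/q+o(1)}$. Let $j$ be large, let $x\in U$, and let $v^*$ be the net point nearest to $v(x)$. Throughout the block,

$$k_N\int F\,d\lambda_{N,x}\le S_N:=\sum_{i\le N}F_\varepsilon\big((v_i-v^*)/t\big).$$

If $U$ is small enough, (9) gives $\log\mathbb E\,\mathrm e^{S_N}\le k(\mathcal J_{\bar x}(F_\varepsilon)+2\varepsilon)$ on the block. Apply Doob's inequality to the martingale $\mathrm e^{S_N}/\mathbb E\,\mathrm e^{S_N}$. The probability that

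$$S_N>k(\mathcal J_{\bar x}(F_\varepsilon)+2\varepsilon)+(r/q+\varepsilon)\log N_j$$

somewhere in the block is at most $N_j^{-r/q-\varepsilon}$. These bounds are summable over the nets and over $j$. Apply the Borel–Cantelli lemma, cover $W_0$ by countably many such $U$, and let $\varepsilon\downarrow0$ along a sequence. This proves (10).

Work on the event where (10) holds for a countable dense family in $C_c(\mathbb R^q)$. Suppose that $x_N\to\bar x$ and $Z_N(x_N)\to z$ along a subsequence. By (10), we may assume that $\lambda_{N,x_N}$ converges vaguely to a locally finite measure $\lambda$. By approximation,

$$
\int F\,d\lambda\le\frac r{qc}+\int(\mathrm e^F-1)\,d\mathfrak m\tag{11}
$$

for all bounded Borel functions $F$ with bounded support. Large multiples of indicators show that $\lambda\ll\mathfrak m$. The choice $F=-\mathbf 1_{\mathbb B_R(0)}$ shows that $\lambda$ has infinite mass.

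Hence some fixed ball eventually contains at least $k_N$ rescaled points. By $(A_3)$ and the Lipschitz bound, the first $k_N$ rescaled points at $x_N$ stay in a bounded set. Pass to a subsequence on which the $k_N$-th smallest value of $u(x_N,v_i)/t_N$ converges to some $s$.

Level sets of $\gamma$ are $\mathfrak m$-null, by Lemma 5(c). Therefore the empirical law of these $k_N$ points converges to the restriction of $\lambda$ to $E:=\{\gamma\le s\}\cap\operatorname{supp}\mathfrak m$. Lemma 5(b) now gives

$$\lambda(E)=1,\qquad z=\int_E\zeta\,d\lambda.$$

In (11), take $F=(\langle\theta,\zeta\rangle-\Lambda(\theta))\mathbf 1_E$. The last integral in (11) vanishes by Lemma 5(c). Thus $\langle\theta,z\rangle-\Lambda(\theta)\le r/(qc)$ for every $\theta$, which means $\nabla\psi(\bar x)+z\in K_c(\bar x)$. Since $K_c(\bar x)$ is compact and convex, the conclusion extends from gradients to Clarke subgradients. ∎

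The second lemma constructs small wells in the graph of $\psi_N$. Fix $\bar x\in W_0$. By the rank theorem, there is a $C^1$ chart $\chi(y,y')$, defined near $0\in Y\times\ker B$, such that

$$\chi(0)=\bar x,\qquad D\chi(0)=\mathrm{id},\qquad v(\chi(y,y'))=\hat v(y).$$

If $r=n$, the variable $y'$ is absent.

**Lemma 7.** *Let $\xi=\nabla\psi(\bar x)+z\in\operatorname{ri}K_c(\bar x)$, let $0<\varepsilon<r/q-cI(z)$, and let $0<\eta_N\to0$. Put $\Theta_N:=(\psi_N-\langle\xi,\cdot\rangle)\circ\chi$. There is $\delta>0$ with the following property. Almost surely, for all large $N$, there are at least $N^{r/q-cI(z)-\varepsilon}$ disjoint boxes*

$$Q_j=\{\|y-y_j\|\le\delta t_N,\ \|y'\|\le\eta_N\},\qquad\|y_j\|\le1/\log N,$$

*on which $(\psi-\psi_N)\circ\chi=O(t_N)$ and*

$$
\Theta_N(y,y')>\Theta_N(y_j,y')\quad\text{whenever }\|y-y_j\|=\delta t_N.\tag{12}
$$

*Proof.* We choose a distribution of scenarios with mean slope $\xi$. We then add a few small clusters that compete for the last places among the $k$ worst scenarios. This competition creates the well.

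*Step 1: the target distribution.* Choose $s$ with $\mathfrak m\{\gamma<s\}=1$, and put $\Omega_+:=\Omega\cap\{\rho_0>0\}$. The support of $\nu$ is the closure of $\zeta(\Omega_+)$. By homogeneity, there are finitely many distinct points $w_l\in\Omega_+$ with $\gamma(w_l)=s$, and $b>0$, such that

$$
\max_l\langle\zeta(w_l)-z,y\rangle\ge b\|y\|\qquad(y\in Y).\tag{13}
$$

Let $\Gamma$ run through a compact exhaustion of $\Omega_+\cap\{\gamma<s\}$. The functions

$$\theta\mapsto\log\int_\Gamma\mathrm e^{\langle\theta,\zeta-z\rangle}d\mathfrak m$$

increase to $\Lambda(\theta)-\langle\theta,z\rangle$. By (13), they are coercive on $Y$ once $\Gamma$ contains neighbourhoods of the points $w_l/2$. By Dini's theorem, their minima tend to $-I(z)$.

At a minimizer $\theta$, let $\pi$ be the probability measure proportional to $\mathrm e^{\langle\theta,\zeta\rangle}\mathbf 1_\Gamma\,\mathfrak m$. Then $\int\zeta\,d\pi=z$. For large $\Gamma$, the entropy $\int\log(d\pi/d\mathfrak m)\,d\pi$ is as close to $I(z)$ as we wish.

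Since $\gamma$ is Lipschitz, and $C^2$ on $\Omega$, there is $C_0$ such that

$$
|\gamma(w-By)-\gamma(w)+\langle\zeta(w),y\rangle|\le C_0\|y\|^2\tag{14}
$$

for all $y$ and all $w\in\Gamma\cup\{w_l\}$. For $a\in(0,1]$, put

$$\delta:=\frac{ab}{2C_0},\qquad\beta:=\frac{ab^2}{16C_0L}.$$

Enlarge $C_0$ so that, for all such $a$, we have $\beta\le1$, the balls $\mathbb B_\beta(w_l)$ are disjoint subsets of $\Omega_+$, and $\gamma<s-L\beta$ on $\Gamma$. Let $\pi_l$ be the normalized restriction of $\mathfrak m$ to $\mathbb B_\beta(w_l)$, and define

$$\lambda:=(1-a)\pi+a\sum_l\pi_l .$$

Put $R:=1+s/\sigma$. Let $E\subseteq\mathbb B_R(0)$ be the union of these balls and $\{\gamma<s\}\cap\mathbb B_R(0)$. With $\vartheta:=d\lambda/d\mathfrak m$, set

$$H:=\int_E(\vartheta\log\vartheta-\vartheta+1)\,d\mathfrak m.$$

Each ball has $\mathfrak m$-measure of order $a^q$, so it contributes $O(a|\log a|)$ as $a\downarrow0$. Hence $H$ tends to the entropy of $\pi$. If $c>0$, fix first $\Gamma$ and then $a$ so that $cH<cI(z)+\varepsilon/2$. If $c=0$, take $a=1$.

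*Step 2: the distribution occurs at many sites.* Write $t=t_N$. Choose $N^{r/q-o(1)}$ sites $y_j\in Y$ with $\|y_j\|\le1/\log N$, spaced by a large multiple of $t$. Then the boxes $Q_j$ are disjoint, and so are the balls $\mathbb B_{Rt}(\hat v(y_j))$.

Partition $\Gamma$ into finitely many Borel sets of diameter at most $\beta'$, where $\beta'>0$ will be fixed in Step 3. Call these sets and the balls $\mathbb B_\beta(w_l)$ *cells*. At the site $y_j$, consider the rescaled points $w^i:=(v_i-\hat v(y_j))/t$. Call the site *good* if each cell $G$ contains exactly $\lceil k\lambda(G)\rceil$ of them and the rest of $E$ contains none.

Temporarily replace the sample size by a Poisson variable of mean $N$. Different sites are then independent. The count in a Borel set $G\subseteq E$ is Poisson with mean $k(\mathfrak m(G)+o(1))$, uniformly in $j$.

If $c>0$, Stirling's formula and Jensen's inequality show that a site is good with probability at least $\mathrm e^{-k(H+o(1))}$. If $c=0$, this probability is at least $\mathrm e^{-Ck}=N^{-o(1)}$. In both cases the expected number of good sites is at least $N^{r/q-cI(z)-\varepsilon/2-o(1)}$.

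By Chernoff's bound, the required number of good sites is attained except with probability at most $\exp(-N^{\varepsilon'})$, for some $\varepsilon'>0$. Conditioning the sample size to equal $N$ multiplies this bound by $O(\sqrt N)$. The Borel–Cantelli lemma therefore applies to the original sample.

*Step 3: a good site produces a well.* For $\|y\|\le\delta$ and $\|y'\|\le\eta_N$, put

$$x:=\chi(y_j+ty,y'),\qquad\Phi(y):=t^{-1}(\psi-\psi_N)(x).$$

Thus $\Phi(y)$ is the mean of the $k$ smallest values of $u(x,v_i)/t$. If $\|w^i\|\le R$, that value is $\gamma(w^i-By)+o(1)$, uniformly. If $\|w^i\|>R$ and $y=0$, it is at least $s$.

At $y=0$, every point outside $\Gamma$ therefore has value at least $s-L\beta-o(1)$. For general $y$, we may select all points in $\Gamma$ and fill the remaining places from any one ball. Up to errors $O(\beta')+o(1)$, these observations give

$$\Phi(0)\ge(1-a)\int\gamma\,d\pi+a(s-L\beta),$$

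$$\Phi(y)\le(1-a)\int\gamma(w-By)\,d\pi(w)+a\Big(\min_l\gamma(w_l-By)+L\beta\Big).$$

Rounding contributes $O(1/k)=o(1)$ if $c>0$, and there is no rounding if $c=0$. The second inequality shows that $\Phi$ is bounded, as claimed.

For $\|y\|=\delta$, use (13), (14) and $\int\zeta\,d\pi=z$. Up to errors of the same order,

$$\Phi(0)-\Phi(y)-\langle z,y\rangle\ge ab\delta-C_0\delta^2-2aL\beta=\frac{a^2b^2}{8C_0}.$$

The left side equals $t^{-1}\big(\Theta_N(y_j+ty,y')-\Theta_N(y_j,y')\big)+o(1)$. Taking $\beta'$ small enough proves (12). ∎

These lemmas determine the behaviour in the critical window.

**Theorem 3.** *Assume $(A_1)$–$(A_3)$, and let $k_N/\log N\to c\in[0,\infty)$.*

(i) *Almost surely, $K_c(x)\subseteq D^-(x)$ for all $x\in W_0$. If $c>0$, then almost surely*

$$D^-(x)=D^+(x)=K_c(x)\qquad\text{for all }x\in W_0.$$

(ii) *Let $\bar x\in W_0$ and $0\in\operatorname{ri}K_c(\bar x)$. If $r<n$, assume also that $\bar x$ is a strict local minimizer of $\psi$ on the fibre $\{x:v(x)=v(\bar x)\}$. Then*

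$$\omega:=r/q-c\,I(-\nabla\psi(\bar x))>0.$$

*Almost surely, for every $0<\varepsilon<\omega$, every neighbourhood of $\bar x$ contains at least $N^{\omega-\varepsilon}$ local minimizers of $\psi_N$ for all large $N$. They lie in disjoint compact sets, on each of which $\psi_N$ attains its minimum only in the interior.*

*Proof.* (i) Fix $\bar x\in W_0$ and $\xi\in\operatorname{ri}K_c(\bar x)$. Take a box from Lemma 7 with $\eta_N=1/\log N$. Since $\xi-\nabla\psi(\bar x)\in Y$, the $y'$-derivative of $(\psi-\langle\xi,\cdot\rangle)\circ\chi$ vanishes at $0$. Also $t_N=o(\eta_N)$. Hence the oscillation of $\Theta_N$ on the box is less than $\varepsilon_N\eta_N$ for some $\varepsilon_N\to0$.

By this bound and (12), the function $\Theta_N+\varepsilon_N\|y'\|^2/\eta_N$ attains its minimum over the box in the interior. At the corresponding point, $\psi_N$ has a Clarke subgradient within $O(\varepsilon_N)$ of $\xi$. Thus $\xi\in D^-(\bar x)$ almost surely.

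The graph of $D^-$ is closed. Applying the conclusion to a countable dense set of such pairs $(\bar x,\xi)$ proves the first assertion. Lemma 6 gives the second.

(ii) The inequality $\omega>0$ follows from the description of $\operatorname{ri}K_c(\bar x)$. Apply Lemma 7 with $\xi=0$. If $r=n$, then (12) already proves the claim. Otherwise let $\eta_N\to0$ so slowly that

$$\log N\cdot\min_{\|y'\|=\eta_N}\big(\psi(\chi(0,y'))-\psi(\bar x)\big)\to\infty.$$

On each box, $\psi_N(\chi(y,y'))=\psi(\chi(0,y'))+O(1/\log N)$. So the minimum is not attained where $\|y'\|=\eta_N$. By (12), it is not attained on the rest of the boundary either. ∎

We now relate the theorem to the set $P(x)$ in (1).

**Corollary 1.** *Assume $(A_1)$–$(A_3)$, and let $\bar x\in W_0$ and $\bar v=v(\bar x)$. Suppose that $f=g-h$ near $(\bar x,\bar v)$, with $g$ of class $C^1$ and $h$ jointly convex. Suppose also that $\rho$ is bounded away from zero on a neighbourhood of $\bar v$ in $\mathbb R^q$. If $k_N=o(\log N)$, in particular if $k_N=1$, then almost surely*

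$$D^-(\bar x)=D^+(\bar x)=P(\bar x).$$

*If $0\in\operatorname{int}P(\bar x)$, then almost surely every neighbourhood of $\bar x$ contains at least $N^{n/q-o(1)}$ local minimizers of $\psi_N$.*

*Proof.* Here $\gamma$ is sublinear and $\rho_0>0$ on $\Omega$. Hence $K_0(\bar x)=\nabla\psi(\bar x)+B^\top\partial\gamma(0)$. Formula (8) with $w=0$ gives

$$f'_x(\bar x,\bar v;y)=\langle\nabla\psi(\bar x),y\rangle-\gamma(-By)=\min_{\xi\in K_0(\bar x)}\langle\xi,y\rangle.$$

The left side is also the minimum of $\langle\xi,y\rangle$ over $P(\bar x)=\nabla_xg(\bar x,\bar v)-\partial_T^xh(\bar x,\bar v)$. Thus $P(\bar x)=K_0(\bar x)\subseteq D^-(\bar x)$.

By (4), Lemma 2(a) and $(A_3)$, the $k$ worst scenarios at $x$ tend uniformly to $\bar v$ as $N\to\infty$ and $x\to\bar x$. Upper semicontinuity of the partial convex subdifferential and convexity of $P(\bar x)$ give $D^+(\bar x)\subseteq P(\bar x)$.

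Finally, if $P(\bar x)$ has interior points, then $r=n$, and Theorem 3(ii) applies. ∎

We finish with the example from the introduction.

**Example 3.** Let $\mu$ be uniform on $[-1,1]$ and $f(x,v)=av-|x-v|$, with $0<a<1$. On $(-1,1)$ we have $v(x)=x$ and $\psi(x)=ax$. The conclusions of Lemma 5 hold at every point of this interval, with $\gamma(w)=|w|-aw$ and $r=q=1$.

Among nearly worst scenarios, the slope $\nabla_xf$ equals $\pm1$ with probabilities $(1\pm a)/2$. Hence every point of $(-1,1)$ is of type 3, and

$$P(x)=[-1,1],\qquad I(-a)=-\tfrac12\log(1-a^2).$$

Suppose that $k/\log N\to c$, and put

$$c^*:=\frac{2}{|\log(1-a^2)|}.$$

If $c<c^*$, then almost surely every open subinterval of $(-1,1)$ contains at least $N^{1-c/c^*-o(1)}$ local minimizers of $\psi_N$, although $\psi$ is linear and strictly increasing there. If $c>c^*$, then almost surely each compact subinterval eventually contains no stationary point of $\psi_N$.

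## 6 Conclusion

Under $(A_1)$ and $(A_2)$, and for $k\to\infty$ with $k=o(N)$, first-order consistency at generic decisions has one of three thresholds: $1$, $\log N/\log\log N$ or $\log N$. The threshold is determined by how fast the proportion of nearly worst scenarios with a wrong gradient decays. In particular, $k\gg\log N$ is the exact condition that works for all such problems.

For a moving isolated worst case, the limit sets in the critical window are level sets of a rate function, and they shrink to $\{\nabla\psi\}$ as $c\to\infty$. Under the hypotheses of Corollary 1, the other end of this family is the set (1). Then every generic point with $0\in\operatorname{int}P(x)$ is almost surely a limit of local minimizers of the scenario problems, whether or not it is stationary for the robust problem.
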